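# Second-order limit laws for nearest neighbor entropy estimators and their consequences for testing normality and independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests built on the $k$th nearest neighbor entropy estimator are degenerate under the null hypothesis when $k$ grows, so root-$N$ limit theorems do not describe them. We find the limit law of the estimator after its first-order term is removed. The result holds in every fixed dimension $m$, for $N^\varepsilon\le k\le N^{1-\varepsilon}$, and for a class of smooth positive densities comparable to a log-concave one. It gives the null distribution of the affine invariant entropy test of normality and, for $k=O(\sqrt N)$, that of the entropy test of independence. We also find the local power of the normality test against smooth compactly supported perturbations. For these, the best order of $k$ in the above range is $\sqrt N$ for $m=1$, $\sqrt{N/\ln N}$ for $m=2$, and $N^{(8-m)/(8+m)}$ for $3\le m\le7$. For $m\ge3$ the test is biased against nearby heavy tailed laws: with $k\asymp\sqrt N$, its power against Student's distribution with $N^{2/5}$ degrees of freedom tends to zero.

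*Keywords:* Entropy; Nearest neighbors; Multivariate normality; Local power; Testing independence; Poisson chaos

## 1. Introduction

Let $X_1,\dots,X_N$ be independent observations from a density $f$ on $R^m$, and let $\rho_{i,k}$ be the distance from $X_i$ to its $k$th nearest neighbor. The entropy $-\int f\ln f$ is estimated by

$$H_{k,N}=\frac1N\sum_{i=1}^N\ln(c_m\rho_{i,k}^m)+\ln(N-1)-\psi(k),\tag{1}$$

where $c_m$ is the volume of the unit ball ($c_0=1$) and $\psi$ is the digamma function.

Kozachenko and Leonenko [1] introduced the case $k=1$. Goria, Leonenko, Mergel and Novi Inverardi [2] studied general $k$ and, extending an idea of Vasicek [3], built tests of fit and of independence from (1). They left three questions to simulation. The first is the distribution of the statistics. The second is the choice of $k$, for which they used the heuristic $k\approx\sqrt N$. The third is the power, which in their one-dimensional experiments was good against symmetric heavy tails.

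The first-order theory of (1) is now well developed. Consistency is treated in [4, 5], and central limit theorems for $k=1$ were proved by Penrose and Yukich [6] and by Delattre and Fournier [7]. Berrett, Samworth and Yuan [8] showed that, for suitable $k\to\infty$, the estimator (weighted if $m\ge4$) differs by $o_P(N^{-1/2})$ from

$$H_N^*=-\frac1N\sum_{i=1}^N\ln f(X_i).$$

However, $H_N^*$ cancels from the test statistics under the null hypothesis. Recent papers on these tests [5, 9, 10] obtain critical values by simulation or resampling.

More is known about related tests. Nearest neighbor tests of a simple hypothesis with fixed $k$ are treated in [11, 12], and Hall [13] studied tests of uniformity based on spacings of growing order. The closest work on power concerns two-sample nearest neighbor tests. There Bhattacharya [14], for fixed $k$, and Kanekar [15], for $k=o(N^{1/4})$, found that a drift quadratic in the departure competes with a linear drift, and that dimension eight is critical. The same competition appears below.

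This paper finds the limit law of $H_{k,N}-H_N^*$ and uses it to answer the three questions asymptotically for the test of normality. Throughout, $m$ is fixed, $N\to\infty$, and for some $\varepsilon>0$

$$N^\varepsilon\le k\le N^{1-\varepsilon}.\tag{2}$$

We write $p=k/N$. Bounded $k$ is not covered, nor are densities with a boundary or a corner, such as the exponential, beta and Laplace densities.

## 2. Second-order limit law of the estimator

Fix $K\ge1$, $\kappa\ge0$ and a positive log-concave density $f_0$, and put $w(x)=(1+|x|)^\kappa$. Let $\mathcal K$ be the class of $C^2$ densities with

$$f_0/K\le f\le Kf_0,\qquad|\nabla\ln f|\le Kw,\qquad|\nabla^2\ln f|\le Kw^2.$$

Normal and logistic densities, and those proportional to $\exp(-|x|^s)$ with $s\ge2$, belong to such classes.

Let $J=[k/2,2k]$ and $\gamma(\lambda)=e^{-\lambda}\lambda^{k-1}/(k-1)!$. Denote by $B_x(\lambda)$ the closed ball with center $x$ and probability $\lambda/N$. Write $r_x(\lambda)$ and $V_x(\lambda)$ for its radius and volume. Write $\bar f_x(\lambda)$ and $s_x(\lambda)$ for the averages of $f$ over the ball and over its boundary. Define

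$$d(x,\lambda)=\ln\frac{\bar f_x(\lambda)}{f(x)},\qquad
\chi(y,\lambda)=d(y,\lambda)-1+\int\frac{1\{y\in B_x(\lambda)\}f(x)}{V_x(\lambda)s_x(\lambda)}\,dx,\tag{3}$$

$$\mu_f=\int_J\gamma(\lambda)\,Ed(X_1,\lambda)\,d\lambda,\qquad\chi_f(y)=\int_J\gamma(\lambda)\chi(y,\lambda)\,d\lambda .$$

The number $-\mu_f$ is essentially the bias of (1), and $\chi_f$ is the influence function of $\mu_f$. Finally, with $t=|v|/2$, let

$$Q(v)=1\{|v|\le1\}-\frac{c_{m-1}}{mc_m}\,t(1-t^2)^{(m-1)/2}1\{t\le1\},\qquad A_m=\frac2{c_m}\int_{R^m}Q(v)^2dv .$$

Integration gives $A_1=11/6$ and $A_2=\frac43+\frac{\sqrt3}{2\pi}+\frac4{3\pi^2}$.

**THEOREM 1** *Let (2) hold and let $f\in\mathcal K$, possibly depending on $N$. Then*

$$\frac{H_{k,N}-H_N^*+\mu_f}{\sigma_f}\xrightarrow{d}\mathcal N(0,1),\qquad\sigma_f^2=\frac{A_m}{Nk}+\frac{\operatorname{Var}\chi_f(X_1)}N .$$

*If also $m\le2$ and $k\le N^{1/3-\varepsilon}$, then $\sqrt{Nk}\,(H_{k,N}-H_N^*)\xrightarrow{d}\mathcal N(0,A_m)$.*

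All proofs are in section 5.

## 3. Tests of goodness-of-fit

In a regular exponential family $\{f_\theta\}$, the entropy of the maximum likelihood fit is $-N^{-1}\sum\ln f_{\hat\theta}(X_i)$. Under the null hypothesis this equals $H_N^*+O_P(1/N)$, by Wilks' theorem. Theorem 1 therefore gives the null law of the maximum entropy statistic whenever the true $f_\theta$ lies in a class $\mathcal K$. We treat the normal family in detail.

### 3.1 Null distribution of the test for normality

Let $\bar X$ and $\Sigma_N$ be the sample mean and covariance matrix, and put

$$T=\frac m2\ln(2\pi e)-H_{k,N}(Y_1,\dots,Y_N),\qquad Y_i=\Sigma_N^{-1/2}(X_i-\bar X).$$

Up to a monotone transformation, this is the statistic of [2] computed from standardized data. For $m=1$ standardization changes nothing. In general it makes $T$ affine invariant, so that its null law is free of parameters. The test rejects when $T$ exceeds the $(1-\alpha)$-quantile of that law, with $\alpha\in(0,1)$ fixed.

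Let $\varphi$ be the standard normal density on $R^m$, write $\sigma=\sigma_\varphi$, and define

$$\chi_0(y)=\frac{2m^2-(m-2)|y|^2}{m^2(m+2)\{c_m\varphi(y)\}^{2/m}},\qquad
v_N=\begin{cases}p(\ln N)^{m-1},&m\le3,\\ p(\ln N)^4,&m=4,\\ p^{4/m},&m\ge5.\end{cases}$$

**THEOREM 2** *Let (2) hold. Under every nonsingular normal law, $(T-\mu_\varphi)/\sigma\xrightarrow{d}\mathcal N(0,1)$. Moreover $\operatorname{Var}_\varphi\chi_\varphi\asymp v_N$, so that*

$$\sigma^2\asymp\frac1{Nk}+\frac{v_N}N .$$

*For $m\ge5$, $\operatorname{Var}_\varphi\chi_\varphi\sim p^{4/m}\operatorname{Var}_\varphi\chi_0$.*

Thus the null variance first falls and then rises with $k$. For $m\le3$ the rising term comes from the outermost $k(\ln N)^{m-1}$ or so observations.

### 3.2 Local power and the choice of $k$

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\varphi)$. Let $\mathcal G$ be the set of $C^2$ functions $g$ that are orthogonal to all polynomials of degree at most two and satisfy $|g|\le1/2$, $|\nabla g|\le1$ and $|\nabla^2g|\le1$. Then $(1+g)\varphi$ is a density with mean $0$ and covariance $I$. Denote the power against it by $\pi_N(g)$. Let $\mathcal G_0$ consist of the members of $\mathcal G$ supported in the unit ball. Let $\Phi$ be the standard normal distribution function and $\Phi(z_\alpha)=1-\alpha$.

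**THEOREM 3** *Let (2) hold and let $0<\delta_N\to0$.*

*(a) Fix $g\in\mathcal G_0$ and put $\Delta_N=\frac12\delta_N^2\|g\|^2+\delta_Np^{2/m}\langle\chi_0,g\rangle$. If $\delta_N^2+\delta_Np^{2/m}=O(\sigma+|\Delta_N|)$, then*

$$\pi_N(\delta_Ng)=\Phi(\Delta_N/\sigma-z_\alpha)+o(1).$$

*(b) The separation rate of the test is $R_N=\sigma^{1/2}+p^{2/m}$. That is, $\inf\{\pi_N(g):g\in\mathcal G_0,\|g\|\ge\delta_N\}$ tends to $1$ if $\delta_N/R_N\to\infty$, and has upper limit at most $\alpha$ if $\delta_N/R_N\to0$.*

*(c) Among sequences satisfying (2) for some $\varepsilon$, the order of $R_N$ is smallest exactly for the following orders of $k$.*

| Dimension | Best order of $k$ | Order of $R_N$ |
|---|---|---|
| $m=1$ | $N^{1/2}$ | $N^{-3/8}$ |
| $m=2$ | $(N/\ln N)^{1/2}$ | $N^{-3/8}(\ln N)^{1/8}$ |
| $3\le m\le7$ | $N^{(8-m)/(8+m)}$ | $N^{-4/(8+m)}$ |

*For $3\le m\le7$, no level $\alpha$ test has a separation rate of smaller order over $\mathcal G_0$. For $m\ge8$, $R_N\asymp p^{2/m}$, which increases with $k$.*

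In this sense the square root rule of [2] has the right order on the line, and is within a logarithmic factor of it in the plane. For $m\ge3$ it gives only $R_N\asymp N^{-1/m}$.

### 3.3 Heavy tailed alternatives

Write $a_N\ll b_N$ for $a_N/b_N\to0$.

**THEOREM 4** *Let (2) hold, and let the sample come from an $m$-variate Student distribution with $\nu=\nu_N\ge N^\varepsilon$ degrees of freedom.*

*(a) Let $m\ge3$. The power tends to $1$ if $\nu\ll1/R_N$. It tends to $0$ if*

$$p^{-2/m}\ll\nu\ll p^{2/m}/\sigma .\tag{4}$$

*(b) Let $m\le2$ and $k=O(\sqrt N)$. The power tends to $1$ if $\nu\ll\sigma^{-1/2}$.*

For $k\asymp\sqrt N$, the window (4) starts at $N^{1/m}$. It ends at $N^{5/12}/\ln N$ for $m=3$, at $N^{1/2}/\ln^2N$ for $m=4$, and at $N^{1/2}$ for $m\ge5$. It therefore always contains $\nu=N^{2/5}$. Since $\nu\ll\sqrt N$, the sample kurtosis detects these alternatives, whereas the entropy test rejects them less often than it rejects a true null hypothesis.

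*Remark 1* The sign has a geometric explanation, which the proof does not use. For $m\ge3$, the leading bias term found in [7, 8] makes $\mu_f$ proportional to $\int|\nabla f^{(m-2)/(2m)}|^2$, after an integration by parts. By the sharp Sobolev inequality [16], this is smallest for $f\propto(1+|x|^2)^{-m}$, which is a Student density.

## 4. Entropy-based test of independence

Let $X=(X^{(1)},X^{(2)})$ have components of dimensions $m_1$ and $m_2$, with $m=m_1+m_2$. The statistic proposed in [2] for $m_1=m_2=1$ is

$$\zeta_N=H_{k,N}-H^{(1)}_{k,N}-H^{(2)}_{k,N},$$

where $H^{(j)}_{k,N}$ is computed from the $j$th components.

**THEOREM 5** *Let the components be independent, with densities $f_1,f_2$ in classes $\mathcal K$ and joint density $f$. If $N^\varepsilon\le k=O(\sqrt N)$, then $(\zeta_N+\mu_f-\mu_{f_1}-\mu_{f_2})/\sigma_*\xrightarrow{d}\mathcal N(0,1)$, where*

$$\sigma_*^2=\frac{A_m+A_{m_1}+A_{m_2}}{Nk}+\frac1N\operatorname{Var}\{\chi_f(X)-\chi_{f_1}(X^{(1)})-\chi_{f_2}(X^{(2)})\}.$$

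*If also $m_1=m_2=1$ and $k\le N^{1/3-\varepsilon}$, the limit does not involve the marginals:*

$$\sqrt{Nk}\,\zeta_N\xrightarrow{d}\mathcal N\Big(0,\ 5+\frac{\sqrt3}{2\pi}+\frac4{3\pi^2}\Big).$$

## 5. Proofs

We start with two known results and four further lemmas. The positive constants $c,C$ do not depend on $N$ or on $f\in\mathcal K$, and $N$ is large. Let $\eta$ be a Poisson process with intensity $\Lambda(dx)=Nf(x)dx$. The word *mass* means $\Lambda$-measure, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable. Log-concavity of $f_0$ gives $f(x)\le Ce^{-c|x|}$.

**LEMMA 1** [17, chapters 12 and 18] *Put $D_yF(\eta)=F(\eta+\delta_y)-F(\eta)$ and $F_j(y_1,\dots,y_j)=ED_{y_1}\cdots D_{y_j}F$. A square integrable $F$ has the orthogonal expansion $F=EF+\sum_{j\ge1}I_j(F_j)/j!$, and*

$$\operatorname{cov}(F,G)=\sum_{j\ge1}\frac1{j!}\int F_jG_j\,d\Lambda^j.$$

*For integrable kernels, $I_1(F_1)=\sum_{x\in\eta}F_1(x)-\int F_1d\Lambda$ and*

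$$I_2(F_2)=\sum_{x\ne x'\in\eta}F_2(x,x')-2\sum_{x\in\eta}\int F_2(x,\cdot)\,d\Lambda+\int F_2\,d\Lambda^2 .$$

We write $\Pi_jF$ for the sum of the terms of order at least $j$.

**LEMMA 2** *(a)* [18, Lemma 11.1] *$\Lambda\{x:y\in B_x(\lambda)\}\le C\lambda$ for every $y$.*

*(b)* [19] *For a log-concave density $f_0$ there is $c>0$ such that $\int_{\partial B}f_0\ge c\int_Bf_0$ for all balls with $\int_Bf_0\le1/2$.*

The next device goes back to Le Cam [20].

**LEMMA 3** *If $F\ge0$ depends only on the points outside a set $O$ with $\int_Of\ge c$, then $EF(\{X_1,\dots,X_N\})\le CEF(\eta)$.*

*Proof* The sample is distributed as $\eta$ given $\eta(R^m)=N$. At a configuration with $n$ points outside $O$, the likelihood ratio is $P\{\eta(O)=N-n\}/P\{\eta(R^m)=N\}\le C$. ∎

**LEMMA 4** *Let $e_i(\lambda)=\gamma^{(i)}(\lambda)(\lambda^i/i!)^{1/2}$ and $\beta_i=(\int_J|e_i|)^2$.*

*(a) $\sum_{i\ge0}e_i^2=\gamma$, and $\sum_{i\ge I}\beta_i/(i+1)\le CI^{-1/2}$ for $I\ge1$.*

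*(b) Let $J_0=[k-k^{2/3},k+k^{2/3}]$. Suppose the functions $a_N$ are uniformly bounded on $J^2$ and converge to a constant uniformly on $J_0^2$. Then for each fixed $i\ge1$,*

$$\int_J\int_Je_i(\lambda)e_i(\lambda')a_N(\lambda,\lambda')\,d\lambda\,d\lambda'\to0.$$

*Proof* If $B$ has mass $\lambda$, the $i$th kernel of $1\{\eta(B)=k-1\}$ is $\gamma^{(i)}(\lambda)1_{B^i}$. Take two such sets $B,B'$ whose intersection has mass $t\lambda$. By Lemma 1,

$$\sum_{i\ge0}t^ie_i(\lambda)^2=P\{\eta(B)=\eta(B')=k-1\}.$$

For $t=1$ this is $\gamma(\lambda)$. For $t<1$, conditioning on the points in $B$ bounds it by $\gamma(\lambda)\{(1-t)\lambda\}^{-1/2}$. The choice $t=1-1/(I+1)$ gives

$$\sum_{i\le I}e_i^2\le C\gamma\sqrt{I/k}\quad\text{on }J.\tag{5}$$

Now $\beta_i\le\int_J\sqrt\gamma\int_Je_i^2/\sqrt\gamma$ and $\int_J\sqrt\gamma\le Ck^{1/4}$. Hence $\sum_{i\le I}\beta_i\le C\sqrt I$, and summing over dyadic blocks proves (a).

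For fixed $i$, (5) shows that $\int_J|e_i|$ is bounded and $\int_{J\setminus J_0}|e_i|\to0$. On $J_0$ we have $e_i=(1+o(1))(k^i/i!)^{1/2}\gamma^{(i)}$. By (5), $k^{i/2}\gamma^{(i-1)}\to0$ at the endpoints of $J_0$. Thus $\int_{J_0}e_i\to0$, and (b) follows. ∎

Put $\ell_x(\lambda)=\ln V_x(\lambda)$. Differentiation gives

$$\ell_x'=\frac1{NV_xs_x}=\frac{\bar f_x}{\lambda s_x},\qquad\ell_x''=-(\ell_x')^2\Big(1+\frac{r_x}m\,\frac{\partial\ln s_x}{\partial r}\Big).\tag{6}$$

**LEMMA 5** *Let $f\in\mathcal K$ and $\lambda\in J$.*

*(a) No ball of mass at most $2k$ meets both $\{|y|\le1\}$ and $\{|y|\ge2\}$. For all $x$,*

$$k\ell_x'+k^2|\ell_x''|+|d(x,\lambda)|\le C(1+|x|)^C,\qquad|\chi(x,\lambda)|\le(\ln N+|x|)^C.$$

*(b) Put $r=r_y(\lambda)$ and $a=rw(y)$. If $a\le c$, then $|d(y,\lambda)|+|\chi(y,\lambda)|\le Ca^2$.*

*(c) If $f=(1+g)\varphi$, $\kappa=1$, $\|g\|_{C^2}\to0$ and $a\to0$, then*

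$$\chi(y,\lambda)=r^2\,\frac{2m^2-(m-2)|y|^2}{m^2(m+2)}+o(a^2).$$

*Proof* (a) Every ball of radius $1/2$ inside $\{|y|\le2\}$ has mass at least $cN$. This proves the first claim and shows that $r_x\le1+|x|$. So $|\nabla\ln f|\le Cw(x)$ on $B_x(\lambda)$, which bounds $d$ and $\partial\ln s_x/\partial r$.

Lemma 2(b) gives $\bar f_x/s_x\le C/r_x$, and clearly $\bar f_x/s_x\le C$ if $r_x\le1/w(x)$. Hence $\bar f_x/s_x\le Cw(x)$, and (6) bounds $\ell_x'$ and $\ell_x''$. The integral in (3) equals $\int1\{y\in B_x(\lambda)\}\ell'_x(\lambda)\Lambda(dx)$. Bound it by Lemma 2(a) on $|x|\le\ln^2N$, and by the exponential decay of $f$ elsewhere.

(b) The function $x\mapsto r_x$ is 1-Lipschitz. For $|x-y|\le2r$, Taylor's formula gives $r_x=r(1+O(a))$, and both $\bar f_x$ and $s_x$ equal $f(x)(1+O(a^2))$. Differentiating the identity that defines $r_x$,

$$\nabla r_x=-\frac{r_x}{ms_xV_x}\int_{B_x}\nabla f=-\frac rm\nabla\ln f(y)+O(a^2).\tag{7}$$

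In particular $|\nabla r_x|\le Ca$. Also $|x-y|-r_x$ is nondecreasing along every ray from $y$, and positive at distance $2r$. It follows that $v=(x-y)/r_x$ maps $\{x:y\in B_x(\lambda)\}$ bijectively onto the unit ball, with Jacobian $r_x^{-m}(1-v\cdot\nabla r_x)$. The integral in (3) becomes

$$\frac1{c_m}\int_{|v|\le1}\frac{f(x)}{s_x}\,\frac{dv}{1-v\cdot\nabla r_x}.\tag{8}$$

By (7), the term of order $a$ is odd in $v$. So (8) is $1+O(a^2)$.

(c) Now $\nabla^2f=f(y)\{yy^\top-I+o(w(y)^2)\}$ within distance $5r$ of $y$. Put $b=-\nabla\ln f(y)=y+o(1)$. Up to $o(a^2)$, Taylor's formula and the first equality in (7) give

$$d(y,\lambda)=\frac{r^2(|y|^2-m)}{2(m+2)},\qquad\frac{f(x)}{s_x}=1-\frac{r^2(|y|^2-m)}{2m},\qquad\nabla r_x=\frac rm\Big\{b+rv+\frac rm(v\cdot b)b\Big\}.$$

The average of $vv^\top$ over the unit ball is $I/(m+2)$. Hence the average of $v\cdot\nabla r_x+(v\cdot\nabla r_x)^2$ is $r^2(1+2|y|^2/m^2)/(m+2)+o(a^2)$. Insert these expressions in (8) and (3). ∎

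The next lemma uses the martingale method of Hall [21].

**LEMMA 6** *Let (2) hold and $f\in\mathcal K$. Suppose $EL(X_1)=0$ and $|L(y)|\le(\ln N+|y|)^C$. Let $h$ be symmetric, with*

$$Eh(y,X_1)=0,\qquad|h|\le C/k,\qquad E|h(y,X_1)|\le C/N\quad\text{for all }y.\tag{9}$$

*If $s^2=NEL^2+2N^2Eh^2\ge cN/k$, then $s^{-1}\{\sum_iL(X_i)+\sum_{i\ne j}h(X_i,X_j)\}\xrightarrow{d}\mathcal N(0,1)$.*

*Proof* The variables $M_n=L(X_n)+2\sum_{j<n}h(X_n,X_j)$ are martingale differences. Rosenthal's inequality gives

$$\sum_nEM_n^4\le CNEL^4+CN/k^2\le(\ln N)^Cs^2=o(s^4).$$

By (9), the operator $\mathbf h$ on $L^2(f)$ with kernel $h$ has norm at most $C/N$. Let $h_2$ be the kernel of $\mathbf h^2$. The sum of the conditional variances is

$$\sum_n\Big\{EL^2+4\sum_{j<n}\mathbf hL(X_j)+4\sum_{j,j'<n}h_2(X_j,X_{j'})\Big\}.$$

Its mean is $(1+o(1))s^2$. Its variance is at most

$$C\{N^3E(\mathbf hL)^2+N^4Eh_2^2+N^3\sup_yh_2(y,y)^2\}\le Cs^2=o(s^4).$$

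The martingale central limit theorem applies. ∎

### 5.1 Proof of Theorem 1

*Step 1: bulk and tail.* Let $\mathcal B=\{f\ge pN^{\varepsilon/10}\}$. This set lies in $\{|x|\le C\ln N\}$ and eventually contains any given compact set. For each fixed $q$, splitting the integral at $|x|=\ln^2N$ gives

$$\int_{\mathcal B^c}(\ln N+|x|)^q\Lambda(dx)\le kN^{\varepsilon/8}.\tag{10}$$

Uniformly over $x\in\mathcal B$ and $|x'-x|\le N^{-\varepsilon/(20m)}$, we have $f(x')/f(x)\to1$ and $r_{x'}(2k)\le CN^{-\varepsilon/(10m)}$. By (6) and Lemma 5(b), uniformly on $\mathcal B\times J$,

$$\lambda\ell_x'(\lambda)\to1,\qquad\lambda^2\ell_x''(\lambda)\to-1,\qquad\chi(x,\lambda)\to0.\tag{11}$$

We need two more facts about $\mathcal B$. For $x,x'\in\mathcal B$ and $\lambda,\lambda'\in J$, put $\theta=\Lambda(B_x(\lambda)\cap B_{x'}(\lambda'))/\sqrt{\lambda\lambda'}$. If the balls meet, then $|x-x'|\le Cr_x(k)$, and the part of the ball of larger radius outside the other has mass at least $ck|x-x'|/r_x(k)$. For such balls,

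$$\theta\le1-c|x-x'|/r_x(k).\tag{12}$$

Next, let $\lambda_x(z)$ be the mass of the ball with center $x$ and radius $|x-z|$. Fix $z$ and write $x=z+t\omega$ with $|\omega|=1$. As $t$ increases, the boundary point with outer normal $n$ moves with normal speed $1+\omega\cdot n\ge0$, whose average over the sphere is $1$. Therefore, on $\{x\in\mathcal B:\lambda_x(z)\in J\}$, the coordinates $\lambda=\lambda_x(z)$ and $\omega$ satisfy

$$\Lambda(dx)=(1+o(1))\,d\lambda\,d\omega\tag{13}$$

uniformly, where $d\omega$ is the uniform probability on the sphere.

*Step 2: a Poisson functional.* The process $n_x(\lambda)=\eta(B_x(\lambda))$ is a unit rate Poisson process. Let

$$\Gamma_x=\frac k2+\int_J1\{n_x(\lambda)<k\}\,d\lambda$$

be its $k$th jump time truncated to $J$, and put $\xi_x=\ell_x(\Gamma_x)$. For a set $\mathcal E$ define

$$S_{\mathcal E}=\sum_{x\in\eta\cap\mathcal E}\xi_x(\eta-\delta_x),\qquad U_{\mathcal E}=\int_{\mathcal E}\xi_x\,\Lambda(dx),\qquad Z_{\mathcal E}=S_{\mathcal E}-U_{\mathcal E}.$$

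Evaluated at the sample, $S_{R^m}$ equals $\sum\ln(c_m\rho_{i,k}^m)$ except with probability $O(Ne^{-ck})$, by Chernoff's bound. With $\lambda^*=\max_l\lambda_x(y_l)$, the kernels of $\xi_x$ are

$$\xi_{x,j}(y_1,\dots,y_j)=-\int_J1\{\lambda\ge\lambda^*\}\gamma^{(j-1)}(\lambda)\ell_x'(\lambda)\,d\lambda.\tag{14}$$

By the Mecke formula, the $j$th kernel of $Z_{\mathcal E}$ is $\sum_l1_{\mathcal E}(y_l)\xi_{y_l,j-1}((y_i)_{i\ne l})$, where $\xi_{x,0}=E\xi_x$. Squaring this sum and adding over the orders gives, for $j\ge2$,

$$\|\Pi_jZ_{\mathcal E}\|_2^2=\int_{\mathcal E}\|\Pi_{j-1}\xi_x\|_2^2\Lambda(dx)+\iint_{\mathcal E^2}E[\Pi_{j-2}D_{x'}\xi_x\cdot\Pi_{j-2}D_x\xi_{x'}]\,\Lambda(dx)\Lambda(dx').\tag{15}$$

Here

$$D_{x'}\xi_x=-\int_J1\{x'\in B_x(\lambda)\}1\{n_x(\lambda)=k-1\}\ell_x'(\lambda)\,d\lambda.\tag{16}$$

The time that $n_x$ spends at $k-1$ is at most a standard exponential variable, so $\|D_{x'}\xi_x\|_2\le C(1+|x|)^C/k$.

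Except on an event of probability $O(e^{-c\ln^2k})$, we have $|\Gamma_x-k|\le\sqrt k\ln k$ and $n_x(\Gamma_x)=k$. Doob's inequality for $n_x(\lambda)-\lambda$ on this interval gives the Bahadur–Kiefer type bound

$$\|\Gamma_x-k+(n_x(k)-k)\|_4\le Ck^{1/4}\ln k.\tag{17}$$

Since $\Pi_2n_x(k)=0$, Taylor's formula and Lemma 5(a) now give

$$\|\Pi_2\xi_x\|_2\le C(1+|x|)^Ck^{-3/4}\ln k.\tag{18}$$

By (10) and (18), $\|\Pi_2U_{\mathcal B^c}\|_2\le Ck^{1/4}N^{\varepsilon/8}\ln k$. Also $\operatorname{Var}\xi_x\le C(1+|x|)^C/k$, so (10) and (15) give $\|\Pi_2Z_{\mathcal B^c}\|_2\le CN^{\varepsilon/8}$. As $N^\varepsilon\le k$,

$$\|\Pi_2S_{\mathcal B^c}\|_2=o(k^{2/5}).\tag{19}$$

*Step 3: orders three and higher in the bulk.* Let $\mathcal E$ be either of the halves $\mathcal B^\pm=\mathcal B\cap\{\pm x_1>0\}$. We claim that

$$\|\Pi_3S_{\mathcal E}\|_2^2=o(N/k).\tag{20}$$

For both $Z_{\mathcal E}$ and $U_{\mathcal E}$, we reduce the problem to a series $(N/k)\sum_{i\ge1}t_{i,N}$ in which

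$$|t_{i,N}|\le C\beta_i/(i+1),\qquad t_{i,N}\to0\ \text{ for each }i.\tag{21}$$

By Lemma 4(a), such a series is $o(N/k)$.

Consider $Z_{\mathcal E}$, using (15) with $j=3$. The first integral is $o(N/k)$ by (18). By (16) and Lemma 1, the integrand of the second is

$$\sum_{i\ge1}\int_J\int_Je_i(\lambda)e_i(\lambda')\,\theta^i\,1\{x'\in B_x(\lambda),\,x\in B_{x'}(\lambda')\}\,\ell_x'(\lambda)\ell_{x'}'(\lambda')\,d\lambda\,d\lambda'.$$

Substitute $x'=x+r_x(k)v$. Only $|v|\le3$ contributes, and $\Lambda(dx')\le Ck\,dv$. The bound in (21) follows from (11), (12) and $\int_{|v|\le3}(1-c|v|)^idv\le C/(i+1)$. For fixed $x$ and $|v|\ne1$, the coefficient of $e_i(\lambda)e_i(\lambda')$, multiplied by $k^2$, converges to a constant uniformly on $J_0^2$. Lemma 4(b) and dominated convergence give the limit in (21).

Now consider $U_{\mathcal E}$. By (11) and (17), uniformly on $\mathcal B$,

$$\xi_x=\ell_x(k)+\ell_x'(k)(\Gamma_x-k)-\frac{(n_x(k)-k)^2}{2k^2}+\epsilon_x,\qquad\|\epsilon_x\|_2=o(1/k).$$

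The variable $\epsilon_x$ is independent of $\epsilon_{x'}$ except for $x'\in\mathcal B$ in a set of mass at most $Ck$. So $\int_{\mathcal E}\epsilon_x\Lambda(dx)$ has variance $o(N/k)$. The square is annihilated by $\Pi_3$. It remains to treat $\int_{\mathcal E}\ell_x'(k)\Gamma_x\Lambda(dx)$.

As in (14), the $j$th kernel of $\Gamma_x$ for $j\ge3$ is

$$\gamma^{(j-2)}(\lambda^*)1_J(\lambda^*)+\gamma^{(j-2)}(k/2)1\{\lambda^*<k/2\}-\gamma^{(j-2)}(2k)1\{\lambda^*\le2k\}.$$

The last two terms are negligible, because for $t=k/2$ and $t=2k$ Lemma 4(a) gives $\sum_jt^j\gamma^{(j-2)}(t)^2/j!\le t^2\gamma(t)\le e^{-ck}$. After integration over $x$, the first term gives the kernel $K_j=\sum_lq_j(y_l;(y_i)_{i\ne l})$, where

$$q_j(z;\mathbf y)=\int_{\mathcal E}\ell_x'(k)\,(\gamma^{(j-2)}1_J)(\lambda_x(z))\,1\{\mathbf y\subset B_x(\lambda_x(z))\}\,\Lambda(dx).$$

At most $b_j$ of the $j$ summands are nonzero, where $b_j=j$ for $m\ge2$. For $m=1$ we may take $b_j=2$, since $z$ must be the largest or the smallest of the points. The Cauchy–Schwarz inequality gives $\int K_j^2\,d\Lambda^j\le jb_j\int q_j^2\,d\Lambda^j$. Expand the square, integrate over $\mathbf y$, and put $i=j-2$, $\lambda=\lambda_x(z)$, $\lambda'=\lambda_{x'}(z)$. This gives

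$$\frac1{j!}\int K_j^2\,d\Lambda^j\le\frac{b_j}{j-1}\int\Lambda(dz)\iint_{\mathcal E^2}(e_i1_J)(\lambda)(e_i1_J)(\lambda')\,\theta^i\sqrt{\lambda\lambda'}\,\ell_x'(k)\ell_{x'}'(k)\,\Lambda(dx)\Lambda(dx').$$

Use the coordinates (13) for $x$ and $x'$. By (12), $\theta\le1-c|\omega-\omega'|$. Hence the right side is at most

$$C\,\frac Nk\,\beta_i\,\frac{b_j}{j-1}\iint(1-c|\omega-\omega'|)^id\omega\,d\omega'\le C\,\frac Nk\,\frac{\beta_i}{i+1}.$$

The factor $1/(i+1)$ comes from $b_j/(j-1)$ if $m=1$, and from the integral if $m\ge2$.

For fixed $z$ with $z_1\ne0$, eventually either all $x$ with $\lambda_x(z)\in J$ lie in $\mathcal E$ or none does. For fixed $\omega$ and $\omega'$, $\theta$ converges to a constant uniformly on $J_0^2$. So Lemma 4(b) and dominated convergence again give the limit in (21). This proves (20).

*Step 4: orders one and two.* We have $\ell_y(\lambda)=\ln(\lambda/N)-\ln f(y)-d(y,\lambda)$ and $\int_0^\infty\gamma(\lambda)\ln\lambda\,d\lambda=\psi(k)$. By (3), (6) and (14),

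$$ES_{R^m}=N\{\psi(k)-\ln N-E\ln f(X_1)-\mu_f\}+o(1),$$

$$(S_{R^m})_1(y)=\psi(k)-\ln N-1-\ln f(y)-\chi_f(y)+O(e^{-ck}(1+|y|)^C).$$

Let $h_0=-\frac12(S_{\mathcal B})_2$, so that

$$-2h_0(y,z)=\int_{\mathcal B}\xi_{x,2}(y,z)\Lambda(dx)+1_{\mathcal B}(y)\xi_{y,1}(z)+1_{\mathcal B}(z)\xi_{z,1}(y).$$

Integration by parts in (14) gives

$$\xi_{x,2}=(\gamma\ell_x'1_J)(\lambda^*)+\int_J1\{\lambda\ge\lambda^*\}\gamma\,\ell_x''\,d\lambda+O(e^{-ck})1\{\lambda^*\le2k\}.\tag{22}$$

To integrate the first term over $x$, split according to which of $y,z$ is farther from $x$, and use (13) about that point. This shows that $|h_0|\le C/k$. Also $h_0(y,\cdot)$ vanishes outside a ball about $y$ of mass at most $Ck$ and radius $o(1)$.

Fix $y$ and let $z=y+r_y(k)v$. Let $P_1$ and $P_2$ be the fractions of the unit sphere and of the unit ball, respectively, that lie in $\{x_1>|v|/2\}$. For almost every $v$, the first two terms of (22) integrate to $(2P_1+o(1))/k$ and $(-2P_2+o(1))/k$. Each of $k\xi_{y,1}(z)$ and $k\xi_{z,1}(y)$ tends to $-1\{|v|\le1\}$. Now $c_m(P_1-P_2)$ is the volume of a cone with height $t=|v|/2$ and base radius $\sqrt{1-t^2}$. Hence $kh_0(y,z)\to Q(v)$. Since $\Lambda(dz)=(1+o(1))k\,dv/c_m$, dominated convergence gives $2NkEh_0^2\to A_m$.

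Put $h(y,z)=h_0(y,z)-Eh_0(y,X_1)-Eh_0(X_1,z)+Eh_0$. Then $h=h_0+O(1/N)$, condition (9) holds, and $2NkEh^2\to A_m$. Evaluated at the sample, $I_2(h_0)=\sum_{i\ne j}h(X_i,X_j)+O(1)$.

*Step 5: return to the sample.* Regard $\Pi_3S_{\mathcal B^\pm}$ and $\Pi_2S_{\mathcal B^c}$ as functions of the configuration, through the formulas in Lemma 1. The first two depend only on the points in $\{\pm x_1>-1\}$. By Lemma 5(a), the third depends only on the points outside the unit ball. Lemma 3 therefore transfers (19) and (20) to the sample, and

$$N(H_{k,N}-H_N^*+\mu_f)=-\sum_i\{\chi_f(X_i)-E\chi_f\}-\sum_{i\ne j}h(X_i,X_j)+o_P\big(\sqrt{N/k}+k^{2/5}\big).\tag{23}$$

We check that the remainder is $o_P(N\sigma_f)$. Let $M=\ln^2N$. For $|y|\le M$ we have $\bar f_y\ge cpM^{-m}$. There is a point $y_0$ with $|y_0|\le M/2$ and $f(y_0)=pM^{-m-1}$, and $f\asymp f(y_0)$ within distance $M^{-\kappa}$ of it. There $\chi_f\ge2$, because $\chi\ge d-1$. Comparison with (11) gives $\operatorname{Var}\chi_f\ge p(\ln N)^{-C}$, so $k^{2/5}=o(N\sigma_f)$. Lemma 6 now proves the first assertion.

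If $m\le2$, Lemma 5(b) gives $|d|+|\chi|\le(\ln N)^Cp/f$ on $\mathcal B$. With (10) and (11), this gives $|\mu_f|+E\chi_f^2\le CpN^{\varepsilon/8}$. For $k\le N^{1/3-\varepsilon}$ it follows that

$$\sqrt{Nk}\,\mu_f\to0,\qquad kE\chi_f^2\to0,\tag{24}$$

which proves the second assertion. ∎

### 5.2 Proof of Theorem 2

We work with $f=(1+g)\varphi$ for an arbitrary sequence $g=g_N\in\mathcal G$, since Theorems 3 and 4 need the same estimates. These densities lie in one class $\mathcal K$ with $\kappa=1$.

*Step 1: the size of $\chi_f$.* Put $u(y)=p(1+|y|)^m/\varphi(y)$. We show that

$$|\chi_f|\le C\min\{u^{2/m},\ln^2(2+u)\}.\tag{25}$$

The average of $\varphi$ over the sphere of radius $t$ about $x$ is $\varphi(x)e^{-t^2/2}\int\cosh(t\,x\cdot\omega)\,d\omega$, and the last factor increases with $t$. So $\bar f_x/s_x\le C$ when $r_x\le1$. Lemma 2(b) gives the same bound when $r_x>1$. By Lemma 2(a), the integral in (3) is then bounded.

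With $r$ and $a=r(1+|y|)$ as in Lemma 5, we also have $|d(y,\lambda)|\le2a+C$. Together with Lemma 5(b), this gives $|\chi(y,\lambda)|\le Ca^2$ for all $y$.

If $|y|\ge2$, then $r\le|y|$ by Lemma 5(a). In that case $B_y(\lambda)$ contains a ball of radius $r/4$ on which $|x|\le|y|-r/4$, and hence $\varphi(x)\ge\varphi(y)e^{a/16}$. If $|y|<2$, then $a$ is bounded. In both cases $d(y,\lambda)\ge a/16-C$. Since $u\asymp a^me^{d(y,\lambda)}$,

$$ca^me^{a/16}\le u\le Ca^me^{2a},\tag{26}$$

and (25) follows. If $\|g\|_{C^2}\to0$, Lemma 5(c) also gives

$$\chi_f=p^{2/m}\chi_0+o(u^{2/m})\quad\text{uniformly on }\mathcal B.\tag{27}$$

With $t=|y|$, (25) yields

$$E\chi_f^2\le Cp\int_0^\infty(1+t)^{2m-1}\min\{u^{4/m-1},u^{-1}\ln^4(2+u)\}\,dt.$$

Here $d\ln u/dt\ge c(1+t)$ and $(1+t)^2\le C(\ln N+|\ln u|)$. For $m\le3$, changing variable to $\ln u$ bounds the right side by $Cp(\ln N)^{m-1}$. For $m=4$ the same argument applies where $u\ge1$, and the range $u\le1$ contributes at most $Cp(\ln N)^4$. For $m\ge5$, $\int u^{4/m}\varphi\le Cp^{4/m}$. Thus $E\chi_f^2\le Cv_N$ in all cases.

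For the lower bounds take $f=\varphi$. If $m\le3$, (26) and $\chi\ge d-1$ show that $\chi_\varphi\ge2$ wherever $u$ exceeds a large constant. That set has probability of order $p(\ln N)^{m-1}$, and comparison with (11) gives $\operatorname{Var}\chi_\varphi\ge cv_N$. If $m=4$, (27) gives $E\chi_\varphi^2\ge cp\int_{10}^{c\sqrt{\ln N}}t^7dt$, while $(E\chi_\varphi)^2\le Cp$ by (25). If $m\ge5$, (25), (27) and dominated convergence give the stated equivalence. In particular,

$$\sigma_f\le C\sigma,\qquad N\sigma^2\ge cv_N,\qquad\sigma\ge cN^{-3/4}.\tag{28}$$

*Step 2: standardization.* Let $G(A)=H_{k,N}(AX_1,\dots,AX_N)-\ln\det A$. Let $\mathcal A$ be the ball of symmetric matrices with center $I$ and radius $K_1/\sqrt N$, for any fixed $K_1$. We show that

$$\sup_{\mathcal A}|G(A)-G(I)|=O_P(\sigma),\quad\text{and it is }o_P(\sigma)\text{ if }\|g\|_{C^2}\to0.\tag{29}$$

For $m=1$, $G$ is constant, so let $m\ge2$. The function $G$ is Lipschitz. Almost everywhere, its derivative in the direction $A'$ is $m\operatorname{tr}\{A'A^{-1}M(A)\}$, where

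$$M(A)=\frac1N\sum_i(\omega_i\omega_i^\top-I/m)$$

and $\omega_i$ is the unit vector from $AX_i$ to its $k$th neighbor. Take $q>m(m+1)/2$. Morrey's inequality and Fubini's theorem bound the $L^q$ norm of the supremum in (29) by $CN^{-1/2}\sup_{\mathcal A}\|M(A)\|_q$.

Fix $A\in\mathcal A$ and form the balls with the density $f_A$ of $AX_1$. On $|x|\le\ln N$ we have $f_A/f\to1$, and $\ln f_A$ obeys derivative bounds of the same form. So the local estimates on $\mathcal B$ remain valid.

Let $W^\pm$ be the part of the sum $NM(A)$ that comes from points $x\in\mathcal B^\pm$ whose $k$th neighbor lies in $B_x(2k)$. By the analogue of (10) and Chernoff's bound, the rest of the sum has $L^q$ norm at most $CkN^{\varepsilon/8}\le C\sqrt{Nk}$.

Choose a maximal disjoint family of balls $B_{x_j}(k)$ with centers in $\mathcal B$. It has at most $N/k$ members. Partition $\mathcal B$ into cells, the $j$th lying within $3r_{x_j}(k)$ of $x_j$. In the Poisson model, the contribution of this cell to $W^\pm$ has $L^q$ norm at most $Ck$, and it depends only on the points within $6r_{x_j}(k)$ of $x_j$. Each of these larger balls meets a bounded number of the others. The contributions therefore split into boundedly many independent families, and the Marcinkiewicz–Zygmund inequality gives $\|W^\pm-EW^\pm\|_q\le C\sqrt{Nk}$. By Lemma 3,

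$$\|M(A)\|_q\le C\sqrt p+|\bar M|,$$

where $\bar M$ is the Poisson mean of $(W^++W^-)/N$. Note that $p=o(v_N)$ for $m\ge2$.

Given a point $x$ and the distance $t$ to its $k$th neighbor, the direction $\omega$ has density proportional to $f_A(x+t\omega)$. In the Taylor expansion of $E(\omega\omega^\top-I/m)$, the terms of orders zero and one vanish. Hence $|\bar M|\le C\int_{\mathcal B}u^{2/m}\varphi$. This is at most $p(\ln N)^C$ for $m=2$ and $Cp^{2/m}$ for $m\ge3$. It is thus $o(\sqrt{v_N})$ for $m\le4$ and $O(\sqrt{v_N})$ for $m\ge5$.

If $m\ge5$ and $\|g\|_{C^2}\to0$, the second-order term and dominated convergence show that $p^{-2/m}\bar M$ tends, uniformly in $A$, to a multiple of

$$\int(xx^\top-|x|^2I/m)\,\varphi^{1-2/m}dx=0.$$

With (28), this proves (29).

*Step 3: expansion of $T$.* We have $T=\frac12\ln\det(2\pi e\Sigma_N)-G(\Sigma_N^{-1/2})$ and $\Sigma_N=I+O_P(N^{-1/2})$. Expanding the determinant gives

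$$\tfrac12\ln\det(2\pi e\Sigma_N)=-\frac1N\sum\ln\varphi(X_i)+O_P(1/N).$$

By Theorem 1 and (29),

$$T=\int f\ln(1+g)+\mu_f+\sigma_fZ_N+O_P(\|g\|/\sqrt N)+\epsilon_N,\tag{30}$$

where $Z_N\xrightarrow{d}\mathcal N(0,1)$ and $\epsilon_N=O_P(\sigma)$. If $\|g\|_{C^2}\to0$, then $\epsilon_N=o_P(\sigma)$. Taking $g=0$ and using affine invariance completes the proof. ∎

### 5.3 Proof of Theorem 3

By Theorem 2, the critical value is $\mu_\varphi+\sigma(z_\alpha+o(1))$. Since $\int g\varphi=0$, we have $\int f\ln(1+g)\ge c\|g\|^2$, and this integral is $(\frac12+o(1))\|g\|^2$ when $\sup|g|\to0$. Since $N\sigma\to\infty$, we also have $\|g\|/\sqrt N=o(\|g\|^2+\sigma)$.

Along the path $f_t=(1+tg)\varphi$, the identity defining $B_x(\lambda)$ gives $\partial_t\ln V_x=-\int_{B_x}g\varphi/(V_xs_x)$. This is bounded, because $\bar f_x/s_x\le C$. Differentiating $\int f_t\ln\{\lambda/(NV_xf_t)\}dx$ under the integral sign and using Fubini's theorem gives

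$$\mu_f-\mu_\varphi=\int_0^1\langle\chi_{f_t},g\rangle\,dt.\tag{31}$$

(a) Let $f=(1+\delta_Ng)\varphi$. By (27) and (31), $\mu_f-\mu_\varphi=\delta_Np^{2/m}\{\langle\chi_0,g\rangle+o(1)\}$. By Lemma 5(a), $\chi_f=\chi_\varphi$ on $|y|\ge2$. On $|y|\le2$, both equal $p^{2/m}(\chi_0+o(1))$. Hence $\sigma_f\sim\sigma$, and (30) becomes

$$T-\mu_\varphi=\Delta_N+\sigma Z_N+o_P(\sigma+|\Delta_N|).$$

The claim follows by considering subsequences along which $\Delta_N/\sigma$ converges in $[-\infty,\infty]$.

(b) For $g\in\mathcal G_0$, (25) and (31) give $|\mu_f-\mu_\varphi|\le Cp^{2/m}\|g\|$. Along any sequence with $\|g\|/R_N\to\infty$, (30) therefore gives $(T-\mu_\varphi)/\sigma\to\infty$ in probability.

For the converse, note that $\chi_0$ does not agree with a quadratic polynomial on the unit ball. So some $g\in\mathcal G_0$ has $\langle\chi_0,g\rangle<0$. If $\delta_N=o(R_N)$, then $\delta_N^2=o(\sigma+\delta_Np^{2/m})$. Part (a) applies with $\delta_N/\|g\|$ in place of $\delta_N$, and $\limsup\Delta_N/\sigma\le0$.

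(c) By Theorem 2,

$$R_N\asymp(Nk)^{-1/4}+(v_N/N)^{1/4}+p^{2/m}.$$

The first term decreases with $k$ and the other two increase. For $m\le2$, the first two balance at the stated $k$, where the third is smaller. For $3\le m\le7$, the first and third balance at the stated $k$, where the second is smaller. For $m\ge8$, the third always dominates.

The lower bound for all tests is Ingster's argument [22]. Take a small nonzero smooth function $\phi$, supported in the unit ball, whose moments of order at most two vanish. Place about $t^{-m}$ disjoint balls of radius $t$, with centers $x_j$, in the unit ball. With independent random signs, set

$$g\varphi=t^2\sum_j\pm\,\phi((x-x_j)/t).$$

Then $g\in\mathcal G_0$ and $\|g\|\asymp t^2$. Let $g'$ be an independent copy of $g$. Under $\varphi$, the second moment of the likelihood ratio of the mixture is

$$E(1+\langle g,g'\rangle)^N\le\prod_j\cosh(CNt^{4+m})\le\exp(CN^2t^{8+m}).$$

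This tends to $1$ if $t^2=o(N^{-4/(8+m)})$. Every level $\alpha$ test then has average power at most $\alpha+o(1)$. ∎

### 5.4 Proof of Theorem 4

Put $\delta=1/\nu$. In every case considered, $N^{-1}\le\delta\le N^{-\varepsilon}$. By invariance we may take the Student density $f^{(\nu)}\propto\{1+|y|^2/(\nu-2)\}^{-(\nu+m)/2}$, whose covariance is $I$. On $|y|\le2\ln N$,

$$\frac{f^{(\nu)}}\varphi-1=\frac\delta4P(y)+O(\delta^2(1+|y|)^8),\qquad P(y)=|y|^4-2(m+2)|y|^2+m(m+2).$$

The first two derivatives of the left side are $O(\delta(\ln N)^C)$ there.

Multiply $f^{(\nu)}/\varphi-1$ by a smooth cutoff equal to $1$ on $|y|\le\ln N$ and to $0$ on $|y|\ge2\ln N$. This changes the moments of order at most two by $O(e^{-c\ln^2N})$. Restore them by adding fixed smooth compactly supported functions with coefficients of that size. We obtain $g\in\mathcal G$ with

$$\|g\|_{C^2}\to0,\qquad|g|\le C\delta(1+|y|)^4,\qquad g/\delta\to P/4\ \text{pointwise}.$$

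Samples of size $N$ from $f^{(\nu)}$ and from $(1+g)\varphi$ are at total variation distance $o(1)$, so we may use the latter. Note that $\|P\|^2=8m(m+2)$.

(a) For $m\ge3$, the function $(1+|y|)^6\varphi^{1-2/m}$ is integrable. By (25), (27), (30), (31) and dominated convergence,

$$T-\mu_\varphi=\frac{m(m+2)}4\delta^2+\frac{\langle\chi_0,P\rangle}4\,\delta p^{2/m}+o_P(\delta^2+\delta p^{2/m})+O_P(\sigma).\tag{32}$$

Put $\tau=m/(m-2)$. Then $\varphi^{1-2/m}$ is proportional to the $\mathcal N(0,\tau I)$ density. If $W$ is chi-square with $m$ degrees of freedom, $\langle\chi_0,P\rangle$ is therefore a positive multiple of

$$\begin{aligned}E[(2m-W)\{\tau^2W^2-2(m+2)\tau W+m(m+2)\}]&=m(m+2)\{(m-4)\tau^2-2(m-2)\tau+m\}\\&=-2m(m+2)\tau(\tau-1)<0.\end{aligned}$$

Under (4), the second term of (32) dominates, and $(T-\mu_\varphi)/\sigma\to-\infty$ in probability. If $\delta\gg R_N$, the first term dominates, and the ratio tends to $+\infty$.

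(b) For $m\le2$, (25) gives $|\chi_{f_t}|\le Cu$. By (31), $|\mu_f-\mu_\varphi|\le\delta p(\ln N)^C$. This is $o(\delta^2)$, because $p=O(N^{-1/2})$ and $\delta\gg\sigma^{1/2}\ge cN^{-3/8}$. The result follows from (30). ∎

### 5.5 Proof of Theorem 5

The product density $f$ lies in a class $\mathcal K$. Apply (23) to the three estimators. The terms $H_N^*$ cancel by independence, and the remainders are $o_P(\sqrt{N/k})$ because $k=O(\sqrt N)$. Regard the three kernels $h,h^{(1)},h^{(2)}$ as functions of the full observations. Each satisfies (9).

We show that they are asymptotically orthogonal. Up to $O(1/N)$, each equals the corresponding kernel $h_0$. Given $X_1=y$, any one of these is nonzero at $(y,X_2)$ with probability at most $Cp$. If two are nonzero together, then one component of $X_2$ lies in a set of probability at most $Cp$, and the other lies within $o(1)$ of the corresponding component of $y$. By independence, this has probability $o(p)$. So the product of two different kernels has expectation $o(p/k^2)+O(N^{-2})=o(1/(Nk))$, and

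$$2Nk\,E(h-h^{(1)}-h^{(2)})^2\to A_m+A_{m_1}+A_{m_2}.$$

Lemma 6 gives the first assertion. The second follows from (24), applied to $f$, $f_1$ and $f_2$, and from the value of $A_2+2A_1$. ∎
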